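\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vabs}{V_T^{\mathrm{abs}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Temporal Variability without Implicit Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-smooth convex losses, static regret bounds that depend on the temporal variability in place of the horizon have been regarded as a benefit of Implicit algorithms, which use the whole loss function. We determine what can be achieved with a single subgradient per round. For Lipschitz losses on the $d$-dimensional Euclidean ball with temporal variability at most $V$, the minimax regret with this feedback is $\Theta(\min\{\sqrt T,\sqrt d+d^{1/4}\sqrt V\})$, with no logarithmic factors. When $T\ge d$ and $V\ge2\sqrt d$, this rate is optimal even among algorithms that see the whole loss. Hence, up to constant factors, implicit updates can save only an additive $\sqrt d$. Our algorithm is deterministic, runs in polynomial time, and extends to arbitrary norms. We also give a version that needs no knowledge of $V$. If this version observes the loss it pays, its regret depends only on the variability at the competitor.
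\end{abstract}

\section{Introduction}

Online convex optimization models a learner who must act before seeing the data. In each round $t=1,\dots,T$, the learner picks $x_t$ in a convex set $K\subset\R^d$ and pays $\ell_t(x_t)$, where the convex loss $\ell_t$ may be chosen adversarially. Performance against a competitor $u\in K$ is measured by the regret
\[
R_T(u)\triangleq\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u)~.
\]
Most methods access $\ell_t$ only through one subgradient $g_t\in\partial\ell_t(x_t)$. We call them \emph{gradient algorithms}. \emph{Implicit} algorithms use the function $\ell_t$ itself. Both families have worst-case regret of order $\sqrt T$. To separate them, Campolongo and Orabona~\cite{CO20} considered the \emph{temporal variability}
\begin{equation}\label{eq:VT}
V_T\triangleq\sum_{t=2}^T\max_{x\in K}\ \big(\ell_t(x)-\ell_{t-1}(x)\big)~.
\end{equation}
Their algorithm AdaImplicit has regret $\cO(\min\{1+V_T,\sqrt T\})$ without any smoothness assumption. They also observed that a gradient algorithm cannot have this guarantee: when $V_T=0$, it would violate the lower bound for non-smooth black-box optimization.

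That lower bound, however, requires the dimension to be of the order of the horizon. It does not tell us whether gradient algorithms can profit from slowly varying losses when $T\gg d$. The difficulty is that two convex functions can be uniformly close and have very different subgradients. Near a kink, the feedback may look adversarial even if the loss never changes.

In this paper we settle the question. On the Euclidean unit ball, with $1$-Lipschitz losses of temporal variability at most $V$, the minimax regret of gradient algorithms is
\begin{equation}\label{eq:rate}
\Theta\Big(\min\big\{\sqrt T,\ \sqrt d+d^{1/4}\sqrt V\big\}\Big)
\end{equation}
for all $d$, $T$, and $V$. For $V\gg\sqrt d$, this replaces the linear dependence on $V$ of AdaImplicit by a square root, while using less information. Moreover, no algorithm of any kind has a better rate in that regime if $T\ge d$.

Our first contribution (Sections~\ref{sec:alg} and~\ref{sec:regret}) is an algorithm for linear losses, SlabFTRL, from which the upper bound follows. In its simplest form, for a parameter $\lambda\in(0,1]$, it guarantees
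\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\cO\Big(\frac{\sqrt d}{\lambda}\Big)+\lambda\sum_{t=1}^T|\ip{g_t}{x_t-u}|~.
\]
The Online Newton Step gives a similar inequality with $d\ln T$ in place of $\sqrt d$. Our second contribution (Section~\ref{sec:ada}) is an adaptive version, AdaSlab, together with the lower bounds that complete the proof of \eqref{eq:rate}.

\section{Related Work}

\textbf{Temporal Variability.}
This quantity was introduced by Besbes et al.~\cite{BGZ15} to study dynamic regret with noisy feedback. The bound of~\cite{CO20} was later extended to dynamic competitors~\cite{CO21} and to implicit variants of Follow The Regularized Leader (FTRL)~\cite{ChO23}. These extensions use the loss itself and are linear in $V_T$. The $\Omega(V_T)$ lower bound of~\cite{CO20} lets the Lipschitz constant grow with $V_T$, so it does not conflict with \eqref{eq:rate}.

\textbf{Optimism.}
Optimistic algorithms~\cite{Chiang12,RS13} adapt to the variation of the gradients when the losses are smooth. Steinhardt and Liang~\cite{SL14} bound the regret with experts by the squared path-length of the best expert. Running their method on a net of $K$ gives a bound of order $d\ln T+\sqrt{dV\ln T}$ for non-smooth losses, but it requires evaluating each loss at exponentially many points.

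\textbf{Fixed Losses.}
The case $V_T=0$ is related to online inverse optimization. There, regret $\cO(d\ln T)$ follows from cutting planes~\cite{Gollapudi21} or from second-order methods~\cite{HAK07,vEK16,Sakaue25}. Cai et al.~\cite{Cai26} recently obtained $\cO(d)$ efficiently, and deduced a horizon-free bound on the total suboptimality for a fixed convex function. Our results give $\cO(\sqrt d)$ in polynomial time for this case. As far as we recall, Sakaue announced this order for inverse optimization in 2026, using a randomized multiscale method with no polynomial-time guarantee. We claim no priority for the rate in this special case.

\textbf{Techniques.}
Our regularizer combines three classical devices: Huber's loss with a jointly optimized scale~\cite{Huber81}, inscribed ellipsoids~\cite{TKE88}, and a sum over dyadic scales as in chaining. Keeping the linearization gap as a negative term is used for smooth losses in~\cite{YZZ24}. The aggregation step in Section~\ref{sec:ada} follows the weighted-entropy method of~\cite{CLW21}, with movement corrections as in~\cite{ZZZZ24}.

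\section{Definitions}\label{sec:def}

The set $K\subset\R^d$ is non-empty, compact, and convex, and $T\ge2$ is known. The losses $\ell_t:\R^d\to\R$ are convex and $L$-Lipschitz w.r.t.\ a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. We are given a continuous $1$-strongly convex function $\psi:K\to[0,D^2]$, so that
\begin{equation}\label{eq:sc}
\psi(x)+\psi(x')-2\psi\big(\tfrac{x+x'}2\big)\ge\tfrac14\|x-x'\|^2~.
\end{equation}
We work in coordinates where $\|v\|_2\le\|v\|\le\chi\|v\|_2$ for all $v$, which implies $\|h\|_2\le\chi\|h\|_\star$. We set
\[
d_\chi\triangleq d\,(1+\ln\chi)~.
\]
For the Euclidean norm $d_\chi=d$. For any norm, John's theorem allows $\chi\le\sqrt d$. We write $\|h\|_\Sigma=\sqrt{h^\top\Sigma h}$ and $(q)_+=\max\{q,0\}$. The notation $\cO(\cdot)$ and $\Theta(\cdot)$ hides only universal constants.

Besides \eqref{eq:VT}, we use three related quantities. With $\nu_t\triangleq\max_{x\in K}|\ell_t(x)-\ell_{t-1}(x)|$, they are
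\[
\Vabs\triangleq\sum_{t=2}^T\nu_t,\qquad
W_T(u)\triangleq\ell_1(u)-\ell_T(u)+V_T,\qquad
U_T(u)\triangleq\sum_{t=2}^T|\ell_t(u)-\ell_{t-1}(u)|~.
\]
The first is the definition of~\cite{BGZ15,CO21}. The second equals, up to an additive $\cO(LD)$, the quantity in the bound of AdaImplicit. We have $0\le W_T(u)\le2\Vabs$ and $U_T(u)\le\Vabs$.

\textbf{Normalization.}
Replacing $K$, $\psi$, $\ell_t$ by $K/D$, $\psi(D\,\cdot)/D^2$, $\ell_t(D\,\cdot)/(2LD)$, we assume in all algorithms and upper bound proofs that $D=1$ and $L=1/2$. Then $\|g_t-g_{t-1}\|_\star\le1$, and $K$ has diameter at most $3$ by \eqref{eq:sc}. We set $g_0=0$ and $x_0=x_1$.

\textbf{Linearization.}
Let $a_t(x)\triangleq\ell_t(x_t)+\ip{g_t}{x-x_t}$, so that $a_t\le\ell_t$. For a fixed competitor $u$, the \emph{linearization gap} is $\gamma_t\triangleq\ell_t(u)-a_t(u)\ge0$, and
\begin{equation}\label{eq:lin}
R_T(u)=\sum_{t=1}^T\ip{g_t}{x_t-u}-\sum_{t=1}^T\gamma_t~.
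\end{equation}

\section{Follow The Regularized Leader with Slabs}\label{sec:alg}

In this section, we introduce SlabFTRL and the two properties on which its analysis rests.

The algorithm plays the following linear game. In round $t$ it receives a hint $m_t\in\R^d$ and outputs $x_t\in K$. It then receives a loss vector $y_t=m_t+h_t$ with $\|h_t\|_\star\le1$, together with a \emph{residual} $r_t$. The residual can be any affine function with gradient $h_t$.

Define the scales
\[
\rho\triangleq d_\chi^{-1/2},\qquad J\triangleq\lceil\log_2T\rceil,\qquad\delta_j\triangleq2^{-j}\rho\quad(j=0,\dots,J)~.
\]
A \emph{state} after $t$ rounds is a tuple $z=(x,w_1,\dots,w_t,\Sigma_0,\dots,\Sigma_J)$. It consists of a point $x\in K$, real \emph{widths} $w_s$, and positive definite matrices $\Sigma_j$, subject to
\begin{equation}\label{eq:feas}
w_s\ge\max\{|r_s(x)|,\delta_J\}\quad\text{and}\quad\|h_s\|_{\Sigma_j}\le w_s+\delta_j,\qquad\forall s\le t,\ j\le J~.
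\end{equation}
Let $Z_t$ be the set of such states. Dropping the last width turns a state of $Z_t$ into a state of $Z_{t-1}$, and we do so tacitly. For $\lambda\in(0,1]$ and $C_0=7200$, the regularizer is
\begin{equation}\label{eq:Psi}
\Psi_t(z)\triangleq\frac\lambda2\sum_{s=1}^t\Big(\frac{r_s(x)^2}{w_s}+w_s\Big)
+\frac{C_0}{\lambda}\Big(\frac{4\psi(x)}{\rho}+\sum_{j=0}^J\delta_j\,\Phi(\Sigma_j)\Big),
\end{equation}
where $\Phi(\Sigma)\triangleq\tr(\Sigma/\rho^2)-d-\ln\det(\Sigma/\rho^2)\ge0$. Algorithm~\ref{alg:slab} is optimistic FTRL on states. The minimum in line~3 exists because $F_t$ is continuous with compact sublevel sets.

\begin{algorithm}[t]
\caption{SlabFTRL}\label{alg:slab}
\begin{algorithmic}[1]
\REQUIRE $\lambda\in(0,1]$
\FOR{$t=1,\dots,T$}
\STATE Receive the hint $m_t$
\STATE Compute $z_t\in\argmin_{z\in Z_{t-1}}F_t(z)$, where $F_t(z)=\ip{m_t+\sum_{s<t}y_s}{x}+\Psi_{t-1}(z)$
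\STATE Output the point $x_t$ of $z_t$
\STATE Receive $y_t$ and $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~3 is a convex program. Indeed, in terms of $S_j=\Sigma_j^{1/2}$, the matrix constraints read $\|S_jh_s\|_2\le w_s+\delta_j$, and $\Phi(\Sigma_j)=\|S_j\|_F^2/\rho^2-d-2\ln\det(S_j/\rho)$. The program has $\cO(t+d^2\ln T)$ variables and $\cO(t\ln T)$ constraints besides $x\in K$.

The regularizer has the following two properties, proved in Appendix~\ref{app:prop}. Throughout, we set
\[
A\triangleq(8C_0+1)\sqrt{d_\chi}~.
\]

\begin{prop}\label{prop:main}
(i) Every $u\in K$ is the point of a state $z^u\in Z_T$ with
\[
\Psi_T(z^u)\le\frac A\lambda+\lambda\sum_{t=1}^T|r_t(u)|~.
\]
(ii) Let $z,z'\in Z_t$ have points $x,x'$ and matrices $\Sigma_j,\Sigma_j'$, and let $v=x-x'$. There is a state $\bar z\in Z_t$ with point $(x+x')/2$ such that, for every $h\ne0$,
\begin{equation}\label{eq:mid}
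\Psi_t(z)+\Psi_t(z')-2\Psi_t(\bar z)\ge\frac{C_0}{\lambda}\bigg[\frac{\|v\|^2}{2\rho}
+2\sum_{j=0}^J\delta_j\ln\Big(1+\frac{(\sigma_j-\sigma_j')^2+\ip hv^2}{10\,\sigma_j\sigma_j'}\Big)\bigg],
\end{equation}
where $\sigma_j=\|h\|_{\Sigma_j}$ and $\sigma_j'=\|h\|_{\Sigma_j'}$.
\end{prop}

The intuition is as follows. Each past error $h_s$ defines a slab, and the ellipsoids described by the $\Sigma_j$ must fit in these slabs. Suppose the new slab gets width $w$. The objective then rises by about $\lambda w$, which the analysis can spend. At the same time, the ellipsoid at scale $\delta_j\approx w$ must be thin in the direction $h_t$. By \eqref{eq:mid}, changing $\ip{h_t}{x}$ by $\Delta\le w$ then costs about $\Delta^2/(\lambda w)$. Whatever $w$ is, these two terms together pay for $\Delta$. Since all the widths are re-optimized in each round, the competitor can shrink them to its own residuals. It pays about $d\,j\,\delta_j/\lambda$ at scale $j$ for doing so, and this series converges.

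\section{Two Regret Bounds for SlabFTRL}\label{sec:regret}

We start with a stability lemma. For the analysis, define $F_{T+1}$ and $z_{T+1}$ using the hint $m_{T+1}=0$. Set $z_0=z_1$, $B_0=0$, and
\[
B_t\triangleq F_t(z_{t+1})-F_t(z_t)\ge0,\qquad
\Delta_t\triangleq\max\big\{|\ip{h_t}{x_t-x_{t+1}}|,\,|\ip{h_t}{x_t-x_{t-1}}|\big\}~.
\]
Let $\omega_t$ be the width that $z_{t+1}$ assigns to round $t$.

\begin{lemma}\label{lem:stab}
For $t=1,\dots,T$, we have $3\Delta_t\le\frac\lambda4\omega_t+\frac12(B_{t-1}+B_t)$.
\end{lemma}

\begin{proof}
We may assume $h_t\neq0$. Apply Proposition~\ref{prop:main}(ii) to $z_t,z_{t+1}\in Z_{t-1}$. Since $F_t(\bar z)\ge F_t(z_t)$ and $F_t-\Psi_{t-1}$ is linear in $x$,
\begin{equation}\label{eq:B}
B_t\ge F_t(z_t)+F_t(z_{t+1})-2F_t(\bar z)=\Psi_{t-1}(z_t)+\Psi_{t-1}(z_{t+1})-2\Psi_{t-1}(\bar z)~.
\end{equation}
So $B_t$ is at least the right-hand side of \eqref{eq:mid} for the pair $(z_t,z_{t+1})$. The same holds for $B_{t-1}$ and the pair $(z_{t-1},z_t)$, trivially so if $t=1$. We use both bounds with $h=h_t$.

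Let $M=\max\{\omega_t,\Delta_t\}\ge\delta_J$. We claim that
\begin{equation}\label{eq:claim}
B_{t-1}+B_t\ge\frac{C_0}{400\lambda}\cdot\frac{\Delta_t^2}{M}=\frac{18\Delta_t^2}{\lambda M}~.
\end{equation}
If $M>\rho$, this follows from the term $\|v\|^2/(2\rho)$, because $\|v\|\ge\Delta_t$ for one of the two pairs.

If $M\le\rho$, choose $j$ with $\delta_j\le M\le2\delta_j$. Let $\sigma^-,\sigma^0,\sigma^+$ be the values of $\|h_t\|_{\Sigma_j}$ in the states $z_{t-1},z_t,z_{t+1}$. By \eqref{eq:feas}, $\sigma^+\le\omega_t+\delta_j\le2M$. Consider the fraction inside the $j$-th logarithm of \eqref{eq:mid}.
\begin{itemize}
\item If $\sigma^0>2\sigma^+$ or $\sigma^->2\sigma^0$, the fraction is at least $1/20$ for one of the pairs.
\item Otherwise $\sigma^0\le4M$ and $\sigma^-\le8M$, so it is at least $\Delta_t^2/(320M^2)$ for one of the pairs.
\end{itemize}
Since $\Delta_t\le M$, the lower bound $\Delta_t^2/(320M^2)$ holds in both cases. Using $\ln(1+s)\ge\frac45s$ on $[0,\frac1{320}]$ and $2\delta_j\ge M$, we obtain \eqref{eq:claim}.

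It remains to check that $\frac\lambda4\omega_t+\frac{9\Delta_t^2}{\lambda M}\ge3\Delta_t$. If $M=\omega_t$, this is the AM--GM inequality. If $M=\Delta_t$, it follows from $\lambda\le1$.
\end{proof}

\textbf{First Regret: Linear Losses.}
The next theorem bounds the linear regret by the residuals of the competitor. We will need the two extra terms on its left-hand side later.

\begin{theorem}\label{thm:linear}
For every $u\in K$, Algorithm~\ref{alg:slab} satisfies
\[
\sum_{t=1}^T\ip{y_t}{x_t-u}+\sum_{t=1}^T|\ip{h_t}{x_t-x_{t-1}}|+\frac\lambda2\sum_{t=1}^T|r_t(x_t)|
\le\frac A\lambda+\lambda\sum_{t=1}^T|r_t(u)|~.
\]
\end{theorem}

\begin{proof}
Let $P_t=\frac\lambda2\big(r_t(x_{t+1})^2/\omega_t+\omega_t\big)$. By the definition of $F_t$,
\[
F_{t+1}(z_{t+1})-F_t(z_t)=B_t+P_t+\ip{m_{t+1}+h_t}{x_{t+1}}~.
\]
Sum over $t$, and use $F_1(z_1)\ge\ip{m_1}{x_1}$ and $F_{T+1}(z_{T+1})\le F_{T+1}(z^u)$. This gives
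\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\ip{y_t}{x_t-u}\le\Psi_T(z^u)+\sum_{t=1}^T\big(\ip{h_t}{x_t-x_{t+1}}-B_t-P_t\big)~.
\end{equation}
Averaging the bounds $P_t\ge\lambda|r_t(x_{t+1})|$ and $P_t\ge\frac\lambda2\omega_t$ yields $P_t\ge\frac\lambda2|r_t(x_{t+1})|+\frac\lambda4\omega_t$. Also, $|r_t(x_t)|\le|r_t(x_{t+1})|+\Delta_t$. Hence, by Lemma~\ref{lem:stab},
\begin{align*}
\ip{h_t}{x_t-x_{t+1}}+|\ip{h_t}{x_t-x_{t-1}}|+\tfrac\lambda2|r_t(x_t)|
&\le3\Delta_t+\tfrac\lambda2|r_t(x_{t+1})|\\
&\le P_t+\tfrac12(B_{t-1}+B_t)~.
\end{align*}
The right-hand sides sum to at most $\sum_t(P_t+B_t)$. Combining this with \eqref{eq:ftrl} and Proposition~\ref{prop:main}(i) completes the proof.
\end{proof}

Exact minimization is not needed. If each $z_t$ is feasible and $\varepsilon$-optimal, then \eqref{eq:B} holds with $B_t+2\varepsilon$ in place of $B_t$, and the final bound grows by at most $2\varepsilon T$. So $\varepsilon=1/T$ suffices. The algorithm therefore runs in time polynomial in $d$ and $T$ whenever $K$ and $\psi$ admit the usual oracles of convex programming, as they do for the Euclidean ball.

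\textbf{Second Regret: Temporal Variability from Subgradients.}
We now return to convex losses. The vector $g_t-g_{t-1}$ can be large even if $\ell_t=\ell_{t-1}$. However, Theorem~\ref{thm:linear} charges only its component in the direction of the competitor. When that component is large, either the loss has changed or a linearization gap is large. In the second case, the negative term in \eqref{eq:lin} pays for it.

\begin{theorem}\label{thm:tuned}
Let $\mu\in(0,\frac12]$. Run Algorithm~\ref{alg:slab} with $\lambda=\mu/(1-\mu)$ and
\[
m_t=g_{t-1},\qquad h_t=(1-\mu)(g_t-g_{t-1}),\qquad r_t(x)=\ip{h_t}{x-x_{t-1}}~.
\]
This is a deterministic gradient algorithm. Under the normalization of Section~\ref{sec:def}, it satisfies
\[
R_T(u)\le\frac A\mu+3\mu+2\mu\,W_T(u),\qquad\forall u\in K~.
\]
In particular, for any $V\ge0$ one can choose $\mu$ so that, in the original units, $W_T(u)\le V$ implies
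\[
R_T(u)=\cO\Big(LD\sqrt{d_\chi}+d_\chi^{1/4}\sqrt{LD\,V}\Big)~.
\]
\end{theorem}

\begin{proof}
Let $q_t=\ip{g_t-g_{t-1}}{x_{t-1}-u}$. Since $\lambda h_t=\mu(g_t-g_{t-1})$, we have $g_t=y_t+\lambda h_t$ and $\lambda|r_t(u)|=\mu|q_t|$. Therefore,
\[
\ip{g_t}{x_t-u}=\ip{y_t}{x_t-u}+\lambda\ip{h_t}{x_t-x_{t-1}}+\mu q_t~.
\]
As $\mu\le\lambda\le1$, Theorem~\ref{thm:linear} gives
\begin{equation}\label{eq:hinge}
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\frac A\mu+\mu\sum_{t=1}^T(|q_t|+q_t)=\frac A\mu+2\mu\sum_{t=1}^T(q_t)_+~.
\end{equation}
We have $q_1\le3/2$. For $t\ge2$, convexity gives
\begin{align*}
\ip{g_t}{x_{t-1}-u}&=a_t(x_{t-1})-a_t(u)\le\ell_t(x_{t-1})-\ell_t(u)+\gamma_t,\\
\ip{g_{t-1}}{x_{t-1}-u}&\ge\ell_{t-1}(x_{t-1})-\ell_{t-1}(u)~.
\end{align*}
Subtracting, we get
\[
q_t\le\gamma_t+\Big[\max_{x\in K}\big(\ell_t(x)-\ell_{t-1}(x)\big)-\big(\ell_t(u)-\ell_{t-1}(u)\big)\Big]~.
\]
The right-hand side is non-negative, so it also bounds $(q_t)_+$. The brackets sum to $W_T(u)$. Substitute in \eqref{eq:hinge} and use \eqref{eq:lin}. The gaps $\gamma_t$ appear with coefficient $2\mu-1\le0$, which proves the first claim. For the second, take $\mu=\min\{\frac12,\sqrt{A/V}\}$ in normalized units and rescale.
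\end{proof}

For a fixed loss $f$ in the Euclidean setting, Theorem~\ref{thm:tuned} gives $\sum_{t\le T}(f(x_t)-\min_Kf)=\cO(LD\sqrt d)$ for every $T$. So a gradient algorithm can have regret independent of the horizon when $V_T=0$.

Theorem~\ref{thm:linear} has two further consequences, both with $m_t=0$ and $y_t=g_t$. First, suppose that $\ip{g_t}{x_t-u}\ge0$ for all $t$, as in inverse optimization. Taking $r_t(x)=\ip{g_t}{x-x_t}$ and $\lambda=\frac12$ gives $\sum_t\ip{g_t}{x_t-u}\le4A$. Second, suppose that the losses are non-negative. Taking $r_t=a_t$ and using $|a_t(u)|\le\ell_t(u)+\gamma_t$ gives the small-loss bound $R_T(u)\le A/\lambda+\lambda\sum_t\ell_t(u)$, without smoothness.

\section{Adapting to the Temporal Variability with AdaSlab}\label{sec:ada}

In this section, we remove the need to know the temporal variability. A doubling trick does not apply directly, because a gradient algorithm cannot observe $V_T$. We instead aggregate copies of SlabFTRL with different parameters, all fed with the same subgradient.

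\textbf{AdaSlab.}
We use $y_t=g_t$, $m_t=g_{t-1}$, and $h_t=g_t-g_{t-1}$. There are two options for the residual.
\begin{itemize}
\item \emph{Option I (subgradients only).} Take $r_t(x)=\ip{h_t}{x-x_t}$.
\item \emph{Option II (the paid loss $\ell_t(x_t)$ is also observed).} Take $r_1$ as in Option I. For $t\ge2$, take $r_t=a_t-a_{t-1}-b_t$, where $b_t$ is the value of smallest modulus that $a_t-a_{t-1}$ takes on $K$.
\end{itemize}
In both cases $r_t$ vanishes somewhere on $K$, so $|r_t|\le3$ on $K$. In Option II, we also have $|r_t|\le|a_t-a_{t-1}|$ on $K$ for $t\ge2$.

For $k=1,\dots,J$, expert $k$ runs SlabFTRL with $\lambda_k=2^{-k}$. Expert $0$ runs ordinary FTRL, $x_t^0=\argmin_{x\in K}\ip{\sum_{s<t}g_s}{x}+\sqrt T\psi(x)$, and we set $\lambda_0=\sqrt{(\ln T)/T}$. Let $x_t^k$ be the output of expert $k$, with $x_0^k=x_1^k$. Define the corrections and the weighted entropy
\[
c_t^k\triangleq|\ip{h_t}{x_t^k-x_{t-1}^k}|+\frac{\lambda_k}2|r_t(x_t^k)|,\qquad
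\mathcal E(p)\triangleq\sum_{k=0}^J\frac{84}{\lambda_k}\Big(p^k\ln\frac{p^k}{\lambda_k^2}-p^k+\lambda_k^2\Big)\ge0~.
\]

\begin{algorithm}[t]
\caption{AdaSlab}\label{alg:ada}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Send the hint $m_t=g_{t-1}$ to the experts and receive $x_t^0,\dots,x_t^J$
\STATE Let $p_t$ minimize, over the probability simplex,\\
\quad$G_t(p)=\mathcal E(p)+\sum_kp^k\big[\ip{m_t}{x_t^k}+\sum_{s<t}(\ip{g_s}{x_s^k}+c_s^k)\big]$
\STATE Output $x_t=\sum_kp_t^kx_t^k$ and receive $g_t\in\partial\ell_t(x_t)$
\STATE Send $y_t=g_t$ and $r_t$ to the experts
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma, proved in Appendix~\ref{app:master}, compares Algorithm~\ref{alg:ada} with each expert.

\begin{lemma}\label{lem:master}
For every $k\in\{0,\dots,J\}$,
\[
\sum_{t=1}^T\Big(\ip{g_t}{x_t}+\frac12|\ip{h_t}{x_t-x_{t-1}}|\Big)
\le\sum_{t=1}^T\big(\ip{g_t}{x_t^k}+c_t^k\big)+168\Big(1+\frac{\ln(1/\lambda_k)}{\lambda_k}\Big)~.
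\]
\end{lemma}

\begin{theorem}\label{thm:ada}
For $u\in K$, let $Q=\Vabs/(LD)$ under Option I and $Q=U_T(u)/(LD)$ under Option II. Then, simultaneously for all $u\in K$, Algorithm~\ref{alg:ada} satisfies
\[
R_T(u)=\cO\Big(LD\,\min\Big\{\sqrt{d_\chi}+d_\chi^{1/4}\sqrt Q+\sqrt{Q\ln(1+Q)},\ \sqrt{T\ln T}\Big\}\Big)~.
\]
\end{theorem}

\begin{proof}
By the standard analysis of FTRL~\cite{Orabona19}, expert $0$ has linear regret at most $2\sqrt T$ and satisfies $\|x_t^0-x_{t-1}^0\|\le1/\sqrt T$. Hence $\sum_tc_t^0\le\sqrt T+\frac32\lambda_0T$, and Lemma~\ref{lem:master} with $k=0$ gives the second term of the minimum. If $Q>T$, that term is the smaller one. So assume $Q\le T$.

For $k\ge1$, the corrections $c_t^k$ are exactly the extra terms in Theorem~\ref{thm:linear}. Combining that theorem with Lemma~\ref{lem:master} and \eqref{eq:lin}, we get
\begin{equation}\label{eq:ada}
R_T(u)+\sum_{t=1}^T\gamma_t+\frac12\sum_{t=1}^T|\ip{h_t}{x_t-x_{t-1}}|
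\le168+\frac{A+168\ln(1/\lambda_k)}{\lambda_k}+\lambda_k\sum_{t=1}^T|r_t(u)|~.
\end{equation}
We have $|r_1(u)|\le3$. For $t\ge2$, let $E_t=a_t-a_{t-1}$. By the definition of the gaps,
\[
|E_t(u)|\le|\ell_t(u)-\ell_{t-1}(u)|+\gamma_t+\gamma_{t-1}~.
\]
Under Option II, this also bounds $|r_t(u)|$. Under Option I, $r_t(u)=E_t(u)-E_t(x_t)$. Each $a_s$ lies below $\ell_s$ and touches it at $x_s$, so $E_t(x_t)\ge-\nu_t$ and $E_t(x_{t-1})\le\nu_t$. It follows that $|E_t(x_t)|\le\nu_t+|\ip{h_t}{x_t-x_{t-1}}|$, and so
\[
|r_t(u)|\le2\nu_t+\gamma_t+\gamma_{t-1}+|\ip{h_t}{x_t-x_{t-1}}|~.
\]
Since $\lambda_k\le\frac12$, the gaps and the movement terms are absorbed by the left-hand side of \eqref{eq:ada}. Under either option,
\[
R_T(u)=\cO\Big(\frac{\sqrt{d_\chi}+\ln(1/\lambda_k)}{\lambda_k}+\lambda_kQ\Big),\qquad k=1,\dots,J~.
\]
Let $\lambda^*=\min\big\{\frac12,\big((\sqrt{d_\chi}+\ln(1+Q))/Q\big)^{1/2}\big\}$. Since $Q\le T$, we have $\lambda^*\ge2^{-J}$, so some $\lambda_k$ with $k\ge1$ lies in $[\lambda^*/2,\lambda^*]$. It satisfies $\ln(1/\lambda_k)\le\ln4+\frac12\ln(1+Q)$, and the first term of the minimum follows.
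\end{proof}

The additional term $\sqrt{Q\ln(1+Q)}$ matters only when $Q$ is exponential in $\sqrt d$. Under Option II it cannot be removed for fixed $d$. Indeed, linear losses have $U_T(0)=0$, and constant regret against the center of a ball forces regret of order $\sqrt{T\ln T}$ against some other point~\cite{EKMW08}.

\textbf{Lower Bound.}
We next show that both terms in Theorem~\ref{thm:tuned} are necessary. Part~(i) below is a version of the classical black-box lower bound~\cite{NY83,BGP17}. We prove both parts in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $K$ be the Euclidean unit ball. The following hold for randomized algorithms, with $1$-Lipschitz convex losses fixed in advance.
\begin{enumerate}
\item[(i)] Any algorithm that observes only $\ell_t(x_t)$ and a subgradient at $x_t$ has expected regret at least $\frac1{16}\sqrt{\min\{d,T\}}$ on some sequence with $\ell_1=\dots=\ell_T$.
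\item[(ii)] Let $T\ge d$ and $V\ge2\sqrt d$. Any algorithm, even one that observes the whole loss, has expected regret at least $\frac13\min\{\sqrt T,d^{1/4}\sqrt V\}$ on some sequence with $\Vabs\le V$.
\end{enumerate}
\end{theorem}

Consider the minimax expected regret on the Euclidean unit ball, over $1$-Lipschitz convex losses with $\Vabs\le V$. Denote it by $\mathcal R^{\mathrm{grad}}$ for gradient algorithms, and by $\mathcal R^{\mathrm{full}}$ for algorithms that observe the whole loss.

\begin{corollary}\label{cor:minimax}
For all $d\ge1$, $T\ge2$, and $V\ge0$,
\[
\mathcal R^{\mathrm{grad}}=\Theta\Big(\min\big\{\sqrt T,\ \sqrt d+d^{1/4}\sqrt V\big\}\Big)
=\Theta\Big(\mathcal R^{\mathrm{full}}+\sqrt{\min\{d,T\}}\Big)~.
\]
\end{corollary}

\begin{proof}
Let $\mathcal B=\min\{\sqrt T,\sqrt d+d^{1/4}\sqrt V\}$. Running either ordinary FTRL or the algorithm of Theorem~\ref{thm:tuned}, whichever has the better bound, gives $\mathcal R^{\mathrm{grad}}=\cO(\mathcal B)$. If $T<d$ or $V<2\sqrt d$, then $\mathcal B=\cO(\sqrt{\min\{d,T\}})$. Otherwise, $\mathcal B=\cO(\mathcal R^{\mathrm{full}})$ by Theorem~\ref{thm:lower}(ii). Finally, $\mathcal R^{\mathrm{full}}+\sqrt{\min\{d,T\}}=\cO(\mathcal R^{\mathrm{grad}})$, by Theorem~\ref{thm:lower}(i) and $0\le\mathcal R^{\mathrm{full}}\le\mathcal R^{\mathrm{grad}}$.
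\end{proof}

\section{Conclusions}

We determined the minimax static regret under temporal variability when the learner receives one subgradient per round. Up to constant factors, the price of this feedback is an additive $\sqrt{\min\{d,T\}}$, which is already paid on a single fixed loss. In this minimax sense, implicit updates can help only when $V$ is below order $\sqrt d$ or $T$ is below order $d$.

Our algorithms are not yet practical: the constants are large, and the convex program grows with $t$. It is open whether the same rate can be reached with $\cO(d^2)$ time per round. We also do not know whether the logarithms in Theorem~\ref{thm:ada} are needed under Option I, or whether the factor $1+\ln\chi$ is needed for general norms.

\begin{thebibliography}{99}\small

\bibitem{BGZ15} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 2015.

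\bibitem{BGP17} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 2017.

\bibitem{Cai26} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem{CO20} N.~Campolongo and F.~Orabona. Temporal variability in implicit online learning. \emph{NeurIPS}, 2020.

\bibitem{CO21} N.~Campolongo and F.~Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

\bibitem{ChO23} K.~Chen and F.~Orabona. Generalized implicit follow-the-regularized-leader. \emph{ICML}, 2023.

\bibitem{CLW21} L.~Chen, H.~Luo, and C.-Y.~Wei. Impossible tuning made possible: A new expert algorithm and its applications. \emph{COLT}, 2021.

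\bibitem{Chiang12} C.-K.~Chiang, T.~Yang, C.-J.~Lee, M.~Mahdavi, C.-J.~Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.

\bibitem{vEK16} T.~van Erven and W.~M.~Koolen. MetaGrad: Multiple learning rates in online learning. \emph{NeurIPS}, 2016.

\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.

\bibitem{Gollapudi21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021.

\bibitem{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.

\bibitem{Huber81} P.~J.~Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

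\bibitem{Orabona19} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem{RS13} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.

\bibitem{Sakaue25} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. \emph{NeurIPS}, 2025.

\bibitem{SL14} J.~Steinhardt and P.~Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. \emph{ICML}, 2014.

\bibitem{TKE88} S.~P.~Tarasov, L.~G.~Khachiyan, and I.~I.~Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 1988.

\bibitem{YZZ24} Y.-H.~Yan, P.~Zhao, and Z.-H.~Zhou. A simple and optimal approach for universal online learning with gradient variations. \emph{NeurIPS}, 2024.

\bibitem{ZZZZ24} P.~Zhao, Y.-J.~Zhang, L.~Zhang, and Z.-H.~Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. \emph{JMLR}, 2024.

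\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Properties of the Regularizer}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Take $w_s=|r_s(u)|+\delta_J$ and $\Sigma_j=(\delta_j/\chi)^2I$. This is a state, because $\|h_s\|_{\Sigma_j}=\delta_j\|h_s\|_2/\chi\le\delta_j$. The first term of \eqref{eq:Psi} is at most $\lambda\sum_s|r_s(u)|+\frac\lambda2T\delta_J$, and $T\delta_J\le\rho\le1$. Next, $\Phi(\Sigma_j)\le2d\,(j\ln2+\ln\chi)$. Since $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$,
\[
\sum_{j=0}^J\delta_j\Phi(\Sigma_j)\le4\rho d\,(\ln2+\ln\chi)\le4\sqrt{d_\chi}~.
\]
Finally, $4\psi(u)/\rho\le4\sqrt{d_\chi}$. Adding these bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
Let $\bar x=(x+x')/2$. We first choose widths that are larger than the averages of those of $z$ and $z'$, but cost no more. We then use the extra room to stretch the ellipsoids along $v$.

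\emph{Step 1: the widths.}
Fix $s\le t$. Let $w,w'$ be the $s$-th widths of $z,z'$, and let $r=r_s(x)$ and $r'=r_s(x')$. By \eqref{eq:feas}, the ratios $\kappa=r/w$ and $\kappa'=r'/w'$ lie in $[-1,1]$. Define
\[
\xi=\frac{ww'(\kappa-\kappa')^2}{2(w+w')},\qquad\bar w=\frac{w+w'}2+\xi,\qquad\bar r=r_s(\bar x)=\frac{r+r'}2~.
\]
Clearly $\bar w\ge\max\{|\bar r|,\delta_J\}$. Expanding the squares gives the identity
\[
\frac12\Big(\frac{r^2}w+\frac{r'^2}{w'}\Big)=\frac{\bar r^2}{(w+w')/2}+\xi~.
\]
Since $\bar w\ge(w+w')/2$, it follows that
\begin{equation}\label{eq:width}
\frac{\bar r^2}{\bar w}+\bar w\le\frac12\Big(\frac{r^2}w+w\Big)+\frac12\Big(\frac{r'^2}{w'}+w'\Big)~.
\end{equation}
If $w\le w'$, write $r-r'=(w-w')\kappa'+w(\kappa-\kappa')$. If $w>w'$, exchange the roles of the two states. In both cases, $|r-r'|\le|w-w'|+\sqrt{ww'}\,|\kappa-\kappa'|$. By Cauchy--Schwarz,
\[
\ip{h_s}v^2=(r-r')^2\le(8+2)\Big(\frac{(w-w')^2}8+\frac{ww'(\kappa-\kappa')^2}2\Big)~.
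\]
For any $\delta\ge0$, put $\beta=w+\delta$ and $\beta'=w'+\delta$. Then
\begin{align}
(\bar w+\delta)^2&\ge\Big(\frac{\beta+\beta'}2\Big)^2+(w+w')\xi
=\beta\beta'+\frac{(w-w')^2}4+\frac{ww'(\kappa-\kappa')^2}2\nonumber\\
&\ge\beta\beta'+\frac{(\beta-\beta')^2}8+\frac{\ip{h_s}v^2}{10}
=\frac34\beta\beta'+\frac{\beta^2+\beta'^2}8+\frac{\ip{h_s}v^2}{10}~.\label{eq:room}
\end{align}
We take $\bar w$ as the $s$-th width of $\bar z$.

\emph{Step 2: the ellipsoids.}
Fix $j$ and write $\Sigma=\Sigma_j$, $\Sigma'=\Sigma_j'$. By simultaneous diagonalization, $\Sigma=NN^\top$ and $\Sigma'=N\Lambda^2N^\top$, with $N$ invertible and $\Lambda$ positive diagonal. The geometric mean $\Gamma=N\Lambda N^\top$ satisfies
\begin{equation}\label{eq:gm}
(\det\Gamma)^2=\det\Sigma\,\det\Sigma',\qquad
\Gamma\preceq\frac{\Sigma+\Sigma'}2,\qquad
h^\top\Gamma h\le\|h\|_\Sigma\|h\|_{\Sigma'}\quad\forall h~.
\end{equation}
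The last inequality is Cauchy--Schwarz for $N^\top h$ and $\Lambda N^\top h$. We define the $j$-th matrix of $\bar z$ as
\[
\bar\Sigma=\frac34\Gamma+\frac18(\Sigma+\Sigma')+\frac1{10}vv^\top~.
\]
Take $\delta=\delta_j$ in Step~1. Feasibility of $z$ and $z'$ gives $\|h_s\|_\Sigma\le\beta$ and $\|h_s\|_{\Sigma'}\le\beta'$. By \eqref{eq:gm}, $h_s^\top\bar\Sigma h_s$ is then at most the last expression in \eqref{eq:room}. Hence $\|h_s\|_{\bar\Sigma}\le\bar w+\delta_j$. This holds for all $s$ and $j$, so $\bar z\in Z_t$.

\emph{Step 3: the gain.}
By \eqref{eq:gm}, we have $\Gamma\preceq\bar\Sigma\preceq\frac12(\Sigma+\Sigma')+\frac1{10}vv^\top$. All eigenvalues of $\Gamma^{-1/2}\bar\Sigma\Gamma^{-1/2}$ are thus at least $1$, so their product is at least the largest of them. For any $h\ne0$, with $\sigma=\|h\|_\Sigma$ and $\sigma'=\|h\|_{\Sigma'}$, this gives
\[
\frac{\det\bar\Sigma}{\det\Gamma}\ge\frac{h^\top\bar\Sigma h}{h^\top\Gamma h}
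\ge\frac34+\frac{(\sigma^2+\sigma'^2)/8+\ip hv^2/10}{\sigma\sigma'}
\ge1+\frac{(\sigma-\sigma')^2+\ip hv^2}{10\,\sigma\sigma'}~.
\]
Using the upper bound on $\bar\Sigma$ for the trace, and $\|v\|_2\le\|v\|$, we obtain
\[
\Phi(\Sigma)+\Phi(\Sigma')-2\Phi(\bar\Sigma)\ge-\frac{\|v\|^2}{5\rho^2}
+2\ln\Big(1+\frac{(\sigma-\sigma')^2+\ip hv^2}{10\,\sigma\sigma'}\Big)~.
\]
Multiply by $\delta_j$ and sum over $j$. Since $\sum_j\delta_j\le2\rho$, the negative terms total at least $-\frac25\|v\|^2/\rho$. By \eqref{eq:sc}, the term $4\psi/\rho$ contributes at least $\|v\|^2/\rho$. By \eqref{eq:width}, the width terms contribute a non-negative amount. This proves \eqref{eq:mid}.
\end{proof}

\subsection{Aggregation}\label{app:master}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Define $G_{T+1}$ and $p_{T+1}$ using the hint $m_{T+1}=0$. Set $p_0=p_1$ and
\[
H_t=\sum_i\frac{1}{\lambda_i}\Big(\sqrt{p_{t+1}^i}-\sqrt{p_t^i}\Big)^2,
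\]
so that $H_0=0$. The minimizer $p_t$ has positive entries. By first-order optimality, $G_t(p_{t+1})-G_t(p_t)$ is at least the Bregman divergence of $\mathcal E$ between $p_{t+1}$ and $p_t$. Since $a\ln\frac ab-a+b\ge(\sqrt a-\sqrt b)^2$, this divergence is at least $84H_t$.

We telescope $G_{t+1}(p_{t+1})-G_t(p_t)$ as in \eqref{eq:ftrl}, and compare with the vertex $e_k$ of the simplex. This gives
\begin{equation}\label{eq:master}
\sum_{t=1}^T\ip{g_t}{x_t}\le\sum_{t=1}^T\big(\ip{g_t}{x_t^k}+c_t^k\big)+\mathcal E(e_k)
+\sum_{t=1}^T\Big[\sum_i(p_t^i-p_{t+1}^i)\,r_t(x_t^i)-\sum_ip_{t+1}^ic_t^i-84H_t\Big].
\end{equation}
Here we replaced $\ip{h_t}{x_t^i}$ by $r_t(x_t^i)$, which is allowed because $\sum_i(p_t^i-p_{t+1}^i)=0$. Define
\begin{align*}
X_t&=\sum_ip_{t+1}^i|\ip{h_t}{x_t^i-x_{t-1}^i}|,&
Y_t&=\sum_ip_{t+1}^i\lambda_i|r_t(x_t^i)|,\\
\alpha_t&=\sum_i|p_t^i-p_{t+1}^i|\,|r_t(x_t^i)|,&
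\alpha_t'&=\sum_i|p_{t-1}^i-p_{t+1}^i|\,|r_t(x_{t-1}^i)|~.
\end{align*}
Note that $\sum_ip_{t+1}^ic_t^i=X_t+\frac12Y_t$. For $a,b\ge0$ and $\epsilon\in(0,1]$,
\[
|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|\le\epsilon b+\frac2\epsilon(\sqrt a-\sqrt b)^2~.
\]
Apply this with $b=p_{t+1}^i$ and $\epsilon=\lambda_i/4$. Recall that $|r_t|\le3$ on $K$, and that $|r_t(x_{t-1}^i)|\le|r_t(x_t^i)|+|\ip{h_t}{x_t^i-x_{t-1}^i}|$. We get
\[
\alpha_t\le\tfrac14Y_t+24H_t,\qquad\alpha_t'\le\tfrac14(X_t+Y_t)+48(H_{t-1}+H_t)~.
\]
Since $r_t$ is affine,
\[
|\ip{h_t}{x_t-x_{t-1}}|=\Big|\sum_ip_t^ir_t(x_t^i)-\sum_ip_{t-1}^ir_t(x_{t-1}^i)\Big|\le X_t+\alpha_t+\alpha_t'~.
\]
Therefore,
\[
\alpha_t+\tfrac12|\ip{h_t}{x_t-x_{t-1}}|\le\tfrac58X_t+\tfrac12Y_t+60H_t+24H_{t-1}~.
\]
Summing over $t$ shows that the last sum in \eqref{eq:master} is at most $-\frac12\sum_t|\ip{h_t}{x_t-x_{t-1}}|$. Finally, $\sum_i\lambda_i\le2$ gives $\mathcal E(e_k)\le168\ln(1/\lambda_k)/\lambda_k+168$.
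\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts the losses are built from independent uniform signs $\zeta_1,\zeta_2,\dots$, drawn in advance. It suffices to bound the regret in expectation over these signs. We write $x(i)$ for the $i$-th coordinate of $x$.

\emph{Part (i).}
Let $k=\min\{d,T\}$, and let every loss equal $f(x)=\max_{i\le k}\zeta_ix(i)$. Its minimum over the ball is $-1/\sqrt k$.

Given a query $x$, the oracle scans the coordinates $i\le k$ in order of decreasing $|x(i)|$, breaking ties by index. It stops at the first $i$ with $\zeta_ix(i)\ge0$. This coordinate attains the maximum, and the oracle returns the subgradient $\zeta_ie_i$. If the scan does not stop, the oracle uses the first maximizing coordinate.

The answer depends only on the signs inspected so far. Given the past, each newly inspected sign stops the scan with probability at least $1/2$. So at most $2t$ distinct signs are inspected in expectation during the first $t$ rounds. The event $f(x_t)<0$ requires all $k$ signs to have been inspected, so by Markov's inequality it has probability at most $2t/k$.

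Thus every round $t\le k/4$ contributes expected regret at least $1/(2\sqrt k)$, and no round contributes a negative amount. For $k\ge4$, we have $\lfloor k/4\rfloor\ge k/8$, and the total is at least $\sqrt k/16$. For $k<4$, the first round suffices, because $\mathbb E f(x_1)\ge0$.

\emph{Part (ii).}
Let $\theta=1/\sqrt d$, and let $n$ be the largest multiple of $d$ not exceeding $\min\{T,V\sqrt d/2\}$. The assumptions give $n\ge\frac12\min\{T,V\sqrt d/2\}$. Let $i_1,\dots,i_n$ cycle through the $d$ coordinates, and set
\[
\ell_t(x)=\begin{cases}
\max\{\zeta_t\,x(i_t),\ \|x\|_\infty-2\theta\},&t\le n,\\
\max\{0,\ \|x\|_\infty-2\theta\},&t>n.
\end{cases}
\]
These losses are convex and $1$-Lipschitz. They all lie between $\|x\|_\infty-2\theta$ and $\|x\|_\infty$, and they change at most $n$ times. Hence $\Vabs\le2\theta n\le V$.

Since $x_t$ is independent of $\zeta_t$, the learner's expected loss is non-negative in every round. The cube $[-\theta,\theta]^d$ lies in the ball, and on this cube each maximum is attained by its first argument. So the best vertex of the cube has total loss $-\theta\sum_{i=1}^d\big|\sum_{t\le n:\,i_t=i}\zeta_t\big|$. By Khintchine's inequality, the expected regret is at least
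\[
\theta d\sqrt{\frac n{2d}}=\sqrt{\frac n2}\ge\frac13\min\big\{\sqrt T,\ d^{1/4}\sqrt V\big\}~.\qedhere
\]
\end{proof}

\end{document}
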